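# LEXICOGRAPHIC BASES, HOFFMAN CONSTANTS AND THE SENSITIVITY OF THE CENTRAL OPTIMAL SOLUTION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study how fast the analytic center of the optimal face moves with the right-hand side, for a standard linear program with $m$ independent equations, $n$ variables and a strictly feasible dual. For each variable and each direction of change, we show that its largest rate of change over all strictly feasible right-hand sides equals that of the most sensitive lexicographic optimal solution, up to factors depending only on $m$ and $n$. In general these factors must be exponential. It follows that the Lipschitz constant of the center is at most $n^{(m-1)/2}\|A\|^{m-1}H^m$, where $H$ is the Hoffman constant of the optimal set. The power of $H$ is best possible, and no bound of this kind holds for the least norm or the maximum entropy solution. Finally, we show that the central path is Lipschitz under small changes of the matrix and the objective, uniformly over bounded right-hand sides and barrier parameters, exactly when the optimal partitions and the supports of the feasible regions are preserved.

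**Key words:** Parametric linear programming, analytic center, central path, lexicographic solution, Hoffman constant.

**AMS subject classification:** 90C05, 90C31, 90C51.

## 1 Introduction

When a linear program has many optimal solutions, the solver reports only one of them, and the user sees that one change as the data are revised. A simplex code with a lexicographic rule reports a vertex. The central path leads instead to the analytic center of the optimal face, called the *central optimal solution*. Its support gives the optimal partition, on which a theory of parametric programming has been built; see Adler and Monteiro [1] and Roos, Terlaky and Vial [17].

For a varying right-hand side there are thus two things to ask:

- How fast can the set of optimal solutions move?
- How fast can the reported solution move?

The first question is answered by a Hoffman constant [9]. Li [14] gives Lipschitz constants for the optimal set, and Camacho, Cánovas, Gfrerer and Parra [3] give an exact formula for the best one. Difonzo [5] treats the set of barycentric representations of a point in a polytope. Istace, Derval, Miftari and Louveaux [13] study the extreme values that a variable takes on the optimal set.

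For the central path, the second question was taken up by Nunez and Freund [15], whose estimates deteriorate near optimality. Holder, Sturm and Zhang [12] then showed that the path and its limit move with speed at most $\chi_A$, the condition number of Dikin [6], Stewart [18] and Todd [19]. Later work deals with weighted centers [11], with convergence under simultaneous changes of the right-hand side and the objective [10], and with nondiagonal weights [8]. To our knowledge $\chi_A$ is still the best general bound for the central optimal solution, and no matching lower bound is known. The nearest two-sided estimate we know of concerns a different solution, the Wachspress coordinates of a simple polytope [7].

The number $\chi_A$ is the largest norm of the inverse of a basis. It ignores the objective, and it is unbounded near any matrix with a singular $m\times m$ submatrix. So it does not tell us whether the center is stable whenever the optimal set is.

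In this paper we determine which bases matter. They are the ones produced by lexicographic maximization over the optimal set. Variable by variable and direction by direction, the worst-case rate of change of the center lies between $2^{-O(n^2)}$ and $n^{(m-1)/2}$ times that of the worst lexicographic rule. Neither factor can be made polynomial in general. They improve to $n^{-2}$ and $\sqrt n$ if exactly $m-1$ constraints are active along each edge of the dual polyhedron. We deduce that the center is stable whenever the optimal set is, at the price of an $m$-th power. We also identify the small changes of the matrix and the objective under which the path shifts uniformly for all right-hand sides.

Section 2 describes the lexicographic bases and compares them with the Hoffman constant. Section 3 proves the two-sided estimate and gives examples. In Section 4 all the data are allowed to vary. Section 5 contains some closing remarks.

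## 2 Optimal partitions and lexicographic solutions

We work with the pair

$$
(LP)\quad \min\{c^Tx: Ax=b,\ x\ge 0\},\qquad\qquad (LD)\quad \max\{b^Ty: A^Ty\le c\},
$$

where $A\in\mathbb R^{m\times n}$ has columns $a_1,\dots,a_n$. The dual feasible region is $\mathcal D$. *Throughout, $\operatorname{rank}(A)=m$ and $A^Ty<c$ for some $y$.*

Norms are Euclidean unless indicated. We write $e$ for the all-one vector, $e_j$ for a unit vector and $e_J$ for the incidence vector of a set $J$. Vectors indexed by a subset are padded with zeros when needed.

Let $K_J=\{A_Jx_J:x_J\ge0\}$, with relative interior $K_J^o=\{A_Jx_J:x_J>0\}$. The subscript is dropped when $J=\{1,\dots,n\}$. For $b\in K$ the optimal set $\mathcal P^*(b)$ is nonempty and bounded. Let $B(b)$ be the set of variables that are positive somewhere on it, so that $B(b)$ and its complement form the optimal partition. The central optimal solution $x^*(b)$ maximizes $\sum_{j\in B(b)}\log x_j$ over $\mathcal P^*(b)$. For $b\in K^o$ it is the limit $x(b,0)$ of the central path $x(b,\mu)$ as $\mu\downarrow0$.

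Let $\mathcal B=\mathcal B(A,c)$ be the family of all sets $B(b)$, $b\in K$. By the rank of $B$ we mean that of $A_B$. A vector $\ell$ *exposes* $F$ in $B$ if $a_j^T\ell=0$ for $j\in F$ and $a_j^T\ell>0$ for $j\in B\setminus F$. The following facts are standard; see [1], [4] and [21].

**(F1)** The members of $\mathcal B$ are the sets $\{j:a_j^Ty=c_j\}$ with $y\in\mathcal D$. The family contains $\emptyset$ and is closed under intersection. Its maximal members have rank $m$.

**(F2)** Let $B\in\mathcal B$. Then $B(b)=B$ if and only if $b\in K_B^o$. For $b\in K_B$, the optimal solutions are the feasible solutions supported in $B$.

**(F3)** A subset of $B\in\mathcal B$ belongs to $\mathcal B$ if and only if some vector exposes it in $B$. These subsets form the face lattice of the pointed cone $K_B$.

If $J$ lies in a member of $\mathcal B$, let $\langle J\rangle$ be the smallest such member. By (F2), $B(Ax)=\langle J\rangle$ for every $x\ge0$ with support $J$.

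A *flag* of a member $B$ of rank $r$ is a chain

$$\emptyset=B_0\subset B_1\subset\dots\subset B_r=B$$

in $\mathcal B$ in which $B_k$ has rank $k$. Its *layers* are the sets $E_k=B_k\setminus B_{k-1}$. Choosing one index from each layer gives a *flag basis* of $B$, whose columns are linearly independent. If $B$ is not mentioned, it is understood to have rank $m$.

For independent columns $A_\beta$ and $u\in\operatorname{col}(A_\beta)$, let $z^\beta(u)$ be the solution of $Az=u$ supported in $\beta$. Define

$$
\Lambda_i(u)=\max_\beta|z_i^\beta(u)|,\qquad \Lambda=\Lambda(A,c)=\max_\beta\|A_\beta^{-1}\|,
$$

where $\beta$ runs over the flag bases. Taking all bases in the second maximum would give $\chi_A$.

For a map $f:K^o\to\mathbb R^n$, let $L(f)$ be its Lipschitz constant, and put

$$
L_i(f,u)=\sup\left\{\frac{|f_i(b+\theta u)-f_i(b)|}{\theta}:\ \theta>0,\ \ b,\,b+\theta u\in K^o\right\}.
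$$

For $f=x^*$ we simply write $L$ and $L_i(u)$.

Given an ordering $\pi$ of the variables, let $x^\pi(b)$ be the lexicographically largest element of $\mathcal P^*(b)$. The next two results say that flag bases are the bases of these solutions. This is the known description of pulling triangulations [4], and we include the proofs for convenience.

**Lemma 2.1** *Let $J=\{j_1,\dots,j_p\}$ lie in a member of $\mathcal B$, with $j_k\notin\langle j_1,\dots,j_{k-1}\rangle$ for all $k$. If $\pi$ begins with $j_p,\dots,j_1$, then $x^\pi(Ax)=x$ for every $x\ge0$ supported in $J$.*

**Proof.** Let $\ell$ expose $\langle j_1,\dots,j_{p-1}\rangle$ in $\langle J\rangle$. The vector $x$ is optimal, and every optimal $x'$ is supported in $\langle J\rangle$. From $\ell^TAx'=\ell^TAx$ we get $x'_{j_p}\le x_{j_p}$. So $x$ maximizes the first variable in the ordering. Subtract $x_{j_p}e_{j_p}$ and use induction on $p$. **Q.E.D.**

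**Proposition 2.1** *We have $\max_\pi L_i(x^\pi,u)=\Lambda_i(u)$ and $\max_\pi L(x^\pi)=\Lambda$.*

**Proof.** For small $t>0$, $x^\pi(b)$ is the unique optimum for the objective $c-\sum_kt^ke_{\pi(k)}$. One $t$ serves for all $b$, because only the signs of the objective on the circuits of $A$ matter. Hence $x^\pi$ is continuous and piecewise linear on $K$, and it suffices to identify its linear pieces.

Let $j$ be the first index of $B(b)$, and let $\xi>0$ be the maximum of $x_j$ on $\mathcal P^*(b)$. Then

$$x^\pi(b)=\xi e_j+x^\pi(b-\xi a_j),\qquad B(b-\xi a_j)\subseteq B(b)\setminus\{j\}.$$

Repeating this gives a strictly decreasing chain in $\mathcal B$, with one positive variable for each step. If $b$ is not in the span of fewer than $m$ columns, there must be $m$ steps. The chain is then a flag, and the support of $x^\pi(b)$ is a flag basis.

Conversely, by Lemma 2.1, each flag basis $\beta$ has an ordering with $x^\pi=z^\beta$ on $K_\beta$. **Q.E.D.**

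The *Hoffman constant* $H$ of the optimal set is the least number such that

$$\operatorname{dist}(x,\mathcal P^*(b'))\le H\|b'-b\|\qquad\text{for all } b,b'\in K \text{ and } x\in\mathcal P^*(b).$$

**Proposition 2.2** *There holds $H\le\Lambda\le\|A\|^{m-1}H^m$.*

**Proof.** Let $x\in\mathcal P^*(b)$, $b'\in K$ and $u=b'-b$. Choose a minimal subset $J$ of the support of $x$ with $\langle J\rangle=B(b)$, and put $b^0=Ae_J$. By minimality Lemma 2.1 applies, so $x^\pi(b^0)=e_J$ for some $\pi$.

There is a $B'\in\mathcal B$ with $b+\theta u\in K_{B'}$ for all small $\theta\ge0$. Since $b^0\in K^o_{B(b)}$, we have $b^0-tb\in K_{B(b)}\subseteq K_{B'}$ for some $t>0$. Hence $b^0+\theta u\in K_{B'}$ for small $\theta$ as well. The vector $d=x^\pi(b^0+\theta u)-e_J$ is supported in $B'$ and is nonnegative outside $J$. By Proposition 2.1, $\|d\|\le\Lambda\theta\|u\|$. So $x+d\in\mathcal P^*(b+\theta u)$ for small $\theta$.

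The set of $\theta\in[0,1]$ with $\operatorname{dist}(x,\mathcal P^*(b+\theta u))\le\Lambda\theta\|u\|$ is closed, because $\mathcal P^*$ has a closed graph. The preceding argument, applied at its largest element, shows that this element is $1$. Thus $H\le\Lambda$.

Now let $\beta=\{j_1,\dots,j_m\}$ be a flag basis with $j_k\in E_k$. Let $w_k$ be the component of $a_{j_k}$ orthogonal to $\operatorname{col}(A_{B_{k-1}})$. The vector $x=e_{B_{k-1}}+te_{j_k}$ is optimal for $b=Ax$. For small $t>0$ we have $b-tw_k\in K_{B_{k-1}}$, so variable $j_k$ vanishes on $\mathcal P^*(b-tw_k)$. Therefore $t\le Ht\|w_k\|$. It follows that $|\det A_\beta|=\prod_k\|w_k\|\ge H^{-m}$. Finally, $\|A_\beta^{-1}\|\le\|A\|^{m-1}/|\det A_\beta|$. **Q.E.D.**

## 3 Sensitivity of the center: Vary the right-hand side

For a matrix $M$, a vector $s$ without zero entries and $u\in\operatorname{col}(M)$, put $S=\operatorname{diag}(s)$ and

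$$h(M,s,u)=\operatorname{argmin}\{\|Sh\|:Mh=u\}.$$

This vector is linear in $u$. Let $\Pi$ be the orthogonal projector onto $\operatorname{row}(MS^{-1})$. Then

$$Sh(M,s,u)=\Pi Sz\qquad\text{whenever } Mz=u. \tag{3.1}$$

If $M$ has $\nu$ columns and $s\in\operatorname{row}(M)$, then $\Pi e=e$, and the Cauchy–Schwarz inequality gives

$$\Pi_{jj}=\|\Pi e_j\|^2\ge 1/\nu. \tag{3.2}$$

If $M$ has full row rank, the Cauchy–Binet formula expresses $h$ as an average of all basic solutions of $Mz=u$ (see [2], [6]):

$$
h(M,s,u)=\frac{\sum_\gamma w_\gamma z^\gamma(u)}{\sum_\gamma w_\gamma},\qquad w_\gamma=(\det M_\gamma)^2\prod_{j\notin\gamma}s_j^2. \tag{3.3}
$$

We call $s$ *central* for $M$ if $s=M^Tv>0$ for some $v$.

Let $B\in\mathcal B$ have rank $m$. For $b\in K_B^o$, the vector $x_B^*(b)$ is the unique solution of $A_Bx_B=b$ whose vector of reciprocals $s$ is central for $A_B$. Every central $s$ occurs for some $b$. Differentiating, we find as in [12] that the derivative of $x^*$ along $u$ is $h(A_B,s,u)$. By [12, Theorem 3.3], each $x(\cdot,\mu)$ is $\chi_A$-Lipschitz on $K^o$, so $x^*$ is continuous there. Almost every segment parallel to $u$ meets the boundaries of the cones $K_B$ only finitely often. Hence

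$$
L_i(u)=\sup\{|h_i(A_B,s,u)|:\ B\in\mathcal B\text{ of rank }m,\ s\text{ central for }A_B\}, \tag{3.4}
$$

and $L$ is the corresponding supremum of $\|h\|$ over unit vectors $u$.

The bound $\chi_A$ comes from (3.3) and holds for arbitrary weights. This leads to our main question:

> *Which bases in (3.3) can be felt when the weights are central?*

### 3.1 Only flag bases matter

We shall reduce $h$ to a facet of $K_B$. The following lemma selects the facet.

**Lemma 3.1** *Let $V\subseteq\mathbb R^\nu$ be a subspace containing $e$, and let $0\ne w\in V$. Then some vector $z$ on an extreme ray of $V\cap\mathbb R^\nu_+$ satisfies*

$$0<\sum_jz_j|w_j|\le\sqrt\nu\,|z^Tw|.$$

**Proof.** We may assume $e^Tw\ge0$. Let $t\ge0$ be the least number for which $\bar z=w+te\ge0$. Then $\bar z^Tw\ge\|w\|^2$, and

$$\sum_j\bar z_j|w_j|-\bar z^Tw=2\sum_{w_j<0}(t-|w_j|)|w_j|.$$

If $t=0$, this is zero. Otherwise one entry of $w$ equals $-t$. Let $q$ be the norm of the remaining negative entries. The right side is then at most

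$$2\sqrt{\nu-1}\,tq-2q^2\le(\sqrt\nu-1)(t^2+q^2)\le(\sqrt\nu-1)\|w\|^2,$$

where we used $2\sqrt{\nu-1}\,tq\le(\sqrt\nu-1)t^2+(\sqrt\nu+1)q^2$. In both cases $0<\sum_j\bar z_j|w_j|\le\sqrt\nu\,\bar z^Tw$.

Write $\bar z$ as a sum of vectors $z$ on extreme rays. Those with $\sum_jz_j|w_j|=0$ contribute to neither side. One of the others must satisfy the same inequality as $\bar z$. **Q.E.D.**

**Theorem 3.1** *Let $B\in\mathcal B$ have rank $r\ge1$, let $s$ be central for $A_B$, and let $u\in\operatorname{col}(A_B)$. Then there are real numbers $\alpha_\beta$, indexed by the flag bases of $B$, with*

$$h(A_B,s,u)=\sum_\beta\alpha_\beta z^\beta(u),\qquad\sum_\beta\alpha_\beta=1,\qquad\sum_\beta|\alpha_\beta|\le n^{(r-1)/2}.$$

*Consequently, for all $i$ and all $u\in\mathbb R^m$,*

$$L_i(u)\le n^{(m-1)/2}\Lambda_i(u)\qquad\text{and}\qquad L\le n^{(m-1)/2}\Lambda.$$

**Proof.** We use induction on $r$. If $r=1$, every single index of $B$ is a flag basis, and (3.3) applies to the one independent equation. The case $u=0$ is trivial.

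Let $r\ge2$, $u\ne0$ and $h=h(A_B,s,u)$. The space $V=\operatorname{row}(A_BS^{-1})$ contains $e$ and $w=Sh$. The extreme rays of its nonnegative part are spanned by the vectors $z=S^{-1}A_B^T\ell$, where $\ell$ exposes in $B$ a member $F$ of rank $r-1$. Note that $z_jw_j=h_j\,a_j^T\ell$ and $z^Tw=u^T\ell$. By Lemma 3.1 we can choose $F$ so that $u^T\ell\ne0$ and the numbers

$$\alpha_j=\frac{h_j\,a_j^T\ell}{u^T\ell},\qquad j\in B\setminus F,$$

satisfy $\sum_j\alpha_j=1$ and $\sum_j|\alpha_j|\le\sqrt n$.

Put $\xi_j=u^T\ell/a_j^T\ell$ and $u^j=u-\xi_ja_j$. Then $u^j\in\operatorname{col}(A_B)\cap\ell^\perp=\operatorname{col}(A_F)$. Moreover $h_j=\alpha_j\xi_j$, so that $A_Fh_F=\sum_j\alpha_ju^j$. Since $h_F$ is optimal when the other entries of $h$ are held fixed, linearity gives

$$h=\sum_{j\in B\setminus F}\alpha_j\big(\xi_je_j+h(A_F,s_F,u^j)\big). \tag{3.5}$$

The vector $s_F$ is central for $A_F$, so the induction hypothesis applies to each $h(A_F,s_F,u^j)$. If $\beta'$ is a flag basis of $F$, then $\beta=\beta'\cup\{j\}$ is a flag basis of $B$, and $\xi_je_j+z^{\beta'}(u^j)=z^\beta(u)$. This proves the representation. The bounds follow from (3.4). **Q.E.D.**

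Unlike (3.3), this representation may have negative coefficients. They are what allows all other bases to be removed.

### 3.2 Every flag basis matters

Weights of very different sizes turn a least squares problem into a layered one, as in Vavasis and Ye [20]. We need to know that this can be done with central weights.

**Lemma 3.2** *Let*

$$M=\begin{bmatrix}M_1&M_2\\0&\bar M\end{bmatrix},\qquad u=\begin{bmatrix}u^1\\\bar u\end{bmatrix},$$

*where $M_1$ and $\bar M$ have full row rank. Let $s^1$ be central for $M_1$, let $\bar s$ be central for $\bar M$, and put $\bar h=h(\bar M,\bar s,\bar u)$. Then*

$$\big(h(M_1,s^1,u^1-M_2\bar h),\ \bar h\big)$$

*is a limit of vectors $h(M,s,u)$ with $s$ central for $M$.*

**Proof.** Write $s^1=M_1^Tv^1$. For small $\epsilon>0$ the vector $s=(\epsilon s^1,\ \bar s+\epsilon M_2^Tv^1)$ is central for $M$. For a given second block $h^2$, the best first block is $h(M_1,s^1,u^1-M_2h^2)$, whatever $\epsilon$ is. After substituting it, we minimize a quadratic function of $h^2$ on $\{\bar Mh^2=\bar u\}$. Its coefficients tend to those of the strictly convex function $\|\bar Sh^2\|^2$, so its minimizer tends to $\bar h$. **Q.E.D.**

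Such limits give only averages of flag basic solutions, and large terms might cancel in an average. To deal with this, we continue the derivative as a rational function to weights of mixed signs, where a single basis dominates.

**Theorem 3.2** *Let $\Gamma=2n\,(54\,m\,n^2\,12^m)^{2(n-m)}$. Then, for all $i$ and all $u\in\mathbb R^m$,*

$$\Lambda_i(u)\le\Gamma\,L_i(u)\qquad\text{and}\qquad\Lambda\le\sqrt m\,\Gamma\,L.$$

**Proof.** The second inequality follows from the first, since $z^\beta(u)$ has at most $m$ nonzero entries. Let $\beta$ be a flag basis containing $i$, with flag $B_0\subset\dots\subset B_m=B$ and $i\in E_p$. We must bound $|z_i^\beta(u)|$.

A nonsingular row transformation of $(A_B,u)$ changes neither $z^\beta(u)$ nor the vectors $h$ in (3.4). A positive column scaling multiplies their $i$-th entries by the same factor. We use both freely.

*Step 1: a normal form.* Let $g_k$ expose $B_{k-1}$ in $B$. Start from $\ell_k=g_k$, and for $q=k+1,\dots,m$ in turn replace $\ell_k$ by

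$$\ell_k-\Big(\min_{j\in E_q}\frac{a_j^T\ell_k}{a_j^Tg_q}\Big)g_q.$$

This does not change $a_j^T\ell_k$ for $j\in B_{q-1}$. At the end, the row $\ell_k^TA_B$ is zero on $B_{k-1}$ and positive on $E_k$. On each later layer it is nonnegative and has a zero. Take these as the rows of $A_B$, and scale the columns so that $a_{kj}=1$ for $j\in E_k$.

Put $t_k=0$ for $k<p$, $t_p=1$, and

$$t_q=\max\{t_ka_{kj}:k<q,\ j\in E_q\}\qquad\text{for } q>p.$$

Call row $k$ and layer $k$ *active* if $t_k>0$. An active row vanishes on every inactive layer. After a permutation, $A_B$ therefore has the form in Lemma 3.2, with $\bar M$ made up of the active rows and layers. The block $M_1$, if present, has full row rank and satisfies $M_1^Te>0$.

Multiply each active row $k$ by $t_k$, and divide the columns of the active layer $E_k$ by $t_k$. Renumber the active rows and layers as $1,\dots,r$. Then $i\in E_1$, and $\bar M$ has the following properties.

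(a) All entries lie in $[0,1]$. A column of $E_k$ has $k$-th entry $1$ and zeros below it.

(b) For each $q\ge2$, some row $k<q$ takes both the values $0$ and $1$ on $E_q$.

By Lemma 3.2 and (3.4),

$$|h_i(\bar M,s,\bar u)|\le L_i(u)\qquad\text{for all } s \text{ central for } \bar M. \tag{3.6}$$

The active entries of $z^\beta(u)$ form a basic solution of $\bar Mz=\bar u$. If $\bar u=0$ there is nothing to prove, so we normalize to $\|\bar u\|_\infty=1$.

*Step 2: a basis without cancellation.* Consider the sets $\gamma$ that contain $i$ and one index from each of $E_2,\dots,E_r$. The system $\bar M_\gamma\xi=\bar u$ is solved by back substitution. At stage $q$, a residual $\rho\in\mathbb R^q$ gives $\xi_q=\rho_q$ and is replaced by $\rho'=\rho-\rho_q\bar a\in\mathbb R^{q-1}$, where $\bar a$ is the column chosen in $E_q$. By (a), $\|\rho'\|_\infty\le2\|\rho\|_\infty$. Hence $|\xi_k|\le2^{r-k}$ for every $\gamma$.

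For $q\ge2$ the column can be chosen so that $\|\rho'\|_\infty\ge\|\rho\|_\infty/3$. Indeed, if $|\rho_q|<\frac23\|\rho\|_\infty$, any column will do. Otherwise (b) offers two columns whose residuals differ by $|\rho_q|$ in one entry, and one of them will do. So some $\gamma$ has $|\xi_1|\ge3^{1-r}$.

Fix a $\gamma$ that maximizes $|\xi_1|$. Then

$$|z_i^\beta(u)|\le|\xi_1|,\qquad\sum_k|\xi_k|\le2^r\le\tfrac13\,6^r|\xi_1|. \tag{3.7}$$

*Step 3: weights at which this basis dominates.* Let $\lambda^T$ be the first row of $\bar M_\gamma^{-1}$, and define

$$s(\tau)=\bar M^T(\lambda+\tau e),\qquad f(\tau)=h_i(\bar M,s(\tau),\bar u).$$

Back substitution shows that $|\bar a^T\lambda|\le2^{r-1}$ for each column $\bar a$ of $\bar M$. So

$$s_j(\tau)=\sigma_j(\tau-\tau_j),\qquad 1\le\sigma_j\le r,\qquad|\tau_j|\le2^{r-1}.$$

Let $\delta=1/(nr6^r)$. There are at most $n$ points $\tau_j$, so some $\tau^*\in(0,\delta]$ has distance at least $\delta/(3n)$ from all of them. We have $s_i(\tau^*)=1+\tau^*\ge1$, and $0<s_j(\tau^*)\le r\delta$ for the other $j\in\gamma$.

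Apply (3.1) to the basic solution of $\gamma$. Using (3.2), $|\Pi_{ij}|\le1$ and (3.7), we obtain

$$|f(\tau^*)|\ge\frac{|\xi_1|}{n}-r\delta\sum_k|\xi_k|\ge\frac{2|\xi_1|}{3n}. \tag{3.8}$$

*Step 4: back to central weights.* By (3.3), $f=\phi/\psi$, where $\phi$ and $\psi$ are polynomials of degree at most $d=2(n-m)$ and $\psi$ is the denominator of (3.3).

On $I=[2^r,2^{r+1}]$ the vector $s(\tau)$ is central, so $|\phi|\le L_i(u)\,\psi$ there by (3.6). For $\tau\in I$ we also have $|s_j(\tau)|\le(9n2^r/\delta)\,|s_j(\tau^*)|$ for every $j$. Comparing term by term gives

$$\psi(\tau)\le(9n2^r/\delta)^d\,\psi(\tau^*).$$

A polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded on $[-3,3]$ by the Chebyshev value $T_d(3)\le6^d$; see [16]. Since $\tau^*\in[0,2^r]$, it follows that $|\phi(\tau^*)|\le6^d\max_I|\phi|$. Hence

$$|f(\tau^*)|\le(54\,n^2\,r\,12^r)^d\,L_i(u).$$

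Together with (3.7) and (3.8), this proves the theorem. **Q.E.D.**

Combining Theorems 3.1 and 3.2 with Propositions 2.1 and 2.2 gives the following.

**Corollary 3.1** *For every variable $i$ and every direction $u$,*

$$\Gamma^{-1}\max_\pi L_i(x^\pi,u)\ \le\ L_i(x^*,u)\ \le\ n^{(m-1)/2}\max_\pi L_i(x^\pi,u).$$

**Corollary 3.2** *The Lipschitz constant of the central optimal solution satisfies*

$$\frac{H}{\sqrt m\,\Gamma}\ \le\ L\ \le\ n^{(m-1)/2}\|A\|^{m-1}H^m.$$

The factors in Corollary 3.1 become polynomial if dual degeneracy is confined to the vertices of $\mathcal D$. The primal optimal faces may still have any dimension.

**Theorem 3.3** *Suppose that every member of $\mathcal B$ of rank $m-1$ has exactly $m-1$ elements. Then*

$$n^{-2}\Lambda_i(u)\le L_i(u)\le\sqrt n\,\Lambda_i(u).$$

**Proof.** The columns of $A_F$ in (3.5) are now independent. So the recursion stops after one step, which gives the upper bound.

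Let $B\in\mathcal B$ have rank $m$, and let $\ell$ expose in $B$ a member $F$ of rank $m-1$. Write $z^j=z^{F\cup\{j\}}(u)$ for $j\in B\setminus F$. Every flag basic solution is of this form. After a row transformation, apply Lemma 3.2 with $\bar M=\ell^TA_{B\setminus F}$. The resulting limit is the arithmetic mean $\bar z$ of the $z^j$. Hence $|\bar z_i|\le L_i(u)$.

If $i\in B\setminus F$, only $z^i$ can have a nonzero $i$-th entry, so $|z^i_i|\le nL_i(u)$.

If $i\in F$, let $F'$ be the other facet of $B$ that contains $F\setminus\{i\}$. Let $\lambda$ expose $F'$ in $B$, with $a_i^T\lambda=1$. Then $\zeta=u^T\lambda$ equals $z_i^{F'\cup\{i\}}(u)$, so $|\zeta|\le nL_i(u)$ by the previous case. Multiplying $Az^j=u$ by $\lambda^T$ gives

$$\zeta-z_i^j=\frac{a_j^T\lambda}{a_j^T\ell}\,u^T\ell.$$

These numbers are nonnegative multiples of $u^T\ell$, and their mean is $\zeta-\bar z_i$. Therefore $z_i^j=(1-t)\zeta+t\bar z_i$ for some $t\in[0,n]$, and $|z_i^j|\le n^2L_i(u)$. **Q.E.D.**

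### 3.3 Sharpness of the bounds

In the examples $c=0$ and $A=[I\ \ W]$, where $W\ge0$ has no zero column. Then $K=\mathbb R^m_+$, and the flag bases are the bases that are triangular after permuting rows and columns. If the nonzero entries of $A$ lie in $[\rho,\Delta]$, then

$$\Lambda_i(u)\le\frac1\rho\Big(1+\frac\Delta\rho\Big)^{m-1}\|u\|_\infty,\qquad H\le1+\frac{(1+\|A\|)\sqrt n}{\rho}. \tag{3.9}$$

The first bound is back substitution. For the second, lower each variable of $W$ by $\|b'-b\|_\infty/\rho$, stopping at zero. In each row either all these variables now vanish, or one of them was lowered by the full amount. So the slacks for $b'$ are nonnegative.

**Example 3.1** Let $W$ have the columns $\epsilon e_1$ and $e_{k-1}+\epsilon e_k$ for $k=2,\dots,m$, where $0<\epsilon\le1$. Let $i$ be the first column of $W$, and let $u=e_m$. The only basis with $z_i\ne0$ is $W$ itself, so $\Lambda_i(u)=\epsilon^{-m}$.

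There are $2^m$ bases that take, for each $k$, the $k$-th column of either $I$ or $W$. For central $s$, each has at least the weight of $W$ in (3.3). Hence $L_i(u)\le(2\epsilon)^{-m}$. Lemma 3.2, applied one row at a time, gives equality:

$$L_i(u)=(2\epsilon)^{-m}=2^{-m}\Lambda_i(u).$$

So $\Gamma$ cannot be replaced by less than $2^m$ when $n=2m$. Also, for fixed $m$ we have $H=O(1/\epsilon)$ and $\|A\|\le3$. The power $H^m$ in Corollary 3.2 therefore cannot be lowered.

**Example 3.2** Let $m$ be even, $k\ge4$ and $\eta=k^{-1/2}$. Split the rows into blocks of two. Each block has $2k+2$ columns of its own. In its two rows these are $(1,0)$, $(0,1)$, $k$ copies of $(1+\eta,1-\eta)$, and $k$ copies of $(1-\eta,1+\eta)$. In the rows of the preceding block, if there is one, the last two kinds have entries $(1,0)$ and $(0,1)$ respectively. All other entries are zero, and $n=m(k+1)$.

For a single block with central weights $(\frac12,\frac12,1,\dots,1)$ and right-hand side $(1,-1)$, the entries of $h$ on the four kinds of columns are $\frac12,-\frac12,\frac\eta4,-\frac\eta4$. In Lemma 3.2 this passes the right-hand side $-\frac{\sqrt k}4(1,-1)$ to the preceding block.

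Let $u$ be $(1,-1)$ in the last block and zero elsewhere, and let $i$ be the first unit column. Then $L_i(u)\ge\frac12(\sqrt k/4)^{m/2-1}$, while (3.9) gives $\Lambda_i(u)\le2\cdot4^{m-1}$. Thus

$$L_i(u)\ge8^{-m}\Big(\frac nm-1\Big)^{(m-2)/4}\Lambda_i(u).$$

The exponent of $n$ in Theorem 3.1 must therefore grow linearly with $m$.

**Example 3.3** Let $m=3$, and let $W$ have the columns $(2,1,1)$ and $(1,1,1+\epsilon)$, where $0<\epsilon\le\frac12$. By (3.9) and Theorem 3.1, $H$ and $L$ are bounded independently of $\epsilon$. The basis $\gamma$ consisting of $e_1$ and the two columns of $W$ has $\|A_\gamma^{-1}e_3\|=\sqrt3/\epsilon$. So $\chi_A\to\infty$ as $\epsilon\downarrow0$.

For $y=(3,-1,-1)$, the vector $A^Ty$ is positive on $\gamma$ and negative elsewhere. The least norm solutions are the vectors $\max(A^Ty',0)$ with $y'\in\mathbb R^3$. Taking $y'$ near $y$, we see that they equal $z^\gamma(b)$ on an open set of right-hand sides.

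The maximum entropy solutions, which minimize $\sum_jx_j(\log x_j-1)$, have the form $x_j=\exp(a_j^Ty')$. Their derivative is $h(A,s,u)$ with $s_j=x_j^{-1/2}$. For $y'=ty$ and $t\to\infty$, it tends to $z^\gamma(u)$ by (3.3).

Both solutions thus have Lipschitz constant at least $\sqrt3/\epsilon$. Neither admits a bound in terms of $H$, $\|A\|$, $m$ and $n$.

## 4 Sensitivity of the path: Vary all the data

For $\mu>0$ the derivative of $x(b,\mu)$ along $u$ is $h(A,s,u)$, where $s$ is the dual slack. This is not controlled by $\Lambda(A,c)$.

For instance, let $\mathcal D$ be the trapezoid $0\le y_1\le1$, $0\le y_2\le\epsilon(1+y_1)$. The four flag bases have bounded inverses. At $y=(\frac12,\frac34\epsilon)$, however, the two long sides form a basis that carries one tenth of the weight in (3.3), and its inverse has order $1/\epsilon$.

The remedy is to treat the objective as one more row. Put

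$$\hat A=\begin{bmatrix}A&0\\c^T&1\end{bmatrix}.$$

The pair $(\hat A,0)$ satisfies our standing assumptions. Taking $v=(-y,1)/\mu$ shows that

$$\mathcal S(\hat A):=\{(x(b,\mu),\mu):b\in K^o,\ \mu>0\}=\{1/s: s=\hat A^Tv>0\},$$

where reciprocals are taken entrywise. So the points of all central paths are analytic centers for $\hat A$.

**Theorem 4.1** *Let $\kappa=(n+1)^{m/2}\Lambda(\hat A,0)$. For all $b,b'\in K^o$ and $\mu,\mu'\ge0$,*

$$\|x(b',\mu')-x(b,\mu)\|\le(n+2)\,\kappa^2\big(\|b'-b\|+|\mu'-\mu|\big).$$

**Proof.** Let $d$ be the derivative of $(x(b,\mu),\mu)$ along $(\delta b,\delta\mu)$ at a point with $\mu>0$. It is a derivative of analytic centers for $\hat A$. So for a central $s$ and some scalar $\omega$,

$$d=h^1+\omega h^2,\qquad h^1=h(\hat A,s,(\delta b,0)),\qquad h^2=h(\hat A,s,\hat a_{n+1}).$$

Theorem 3.1 gives $\|h^1\|\le\kappa\|\delta b\|$ and $\|h^2\|\le\kappa$. By (3.1) and (3.2), $h^2_{n+1}\ge1/(n+1)$. Since $d_{n+1}=\delta\mu$, we get

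$$|\omega|\le(n+1)\big(|\delta\mu|+\kappa\|\delta b\|\big).$$

The unit column $\hat a_{n+1}$ belongs to some flag basis, so $\kappa\ge1$. Hence $\|d\|\le(n+2)\kappa^2(\|\delta b\|+|\delta\mu|)$. Integrate along a segment, and take limits if $\mu$ or $\mu'$ is zero. **Q.E.D.**

Unlike $\chi_A$, this constant stays bounded when a submatrix other than a flag basis of $\hat A$ becomes singular. We can therefore ask:

> *Which changes of $A$ and $c$ shift the central path uniformly, for all right-hand sides at once?*

Call $\mathcal B(\hat A,0)$ the *type* of $(A,c)$. By (F1), its members that omit $n+1$ are the members of $\mathcal B(A,c)$. Its other members are the sets $J\cup\{n+1\}$, where $J$ indexes the columns on a face of $K$. Equivalently, $J$ is the set of variables that can be positive in the feasible region for some fixed $b$. So the type records the optimal partitions and the supports of the feasible regions.

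**Lemma 4.1** *If two pairs of the same size have types $\mathcal T'\subseteq\mathcal T$, then $\mathcal T'=\mathcal T$.*

**Proof.** Both families are face lattices of pointed cones of dimension $m+1$, with the same top element. A maximal chain of $\mathcal T'$ is thus maximal in $\mathcal T$, so ranks agree on $\mathcal T'$.

We show by induction on the rank of $B\in\mathcal T'$ that both families have the same members below $B$. This is clear for rank at most one. Otherwise let $F$ be a facet of $B$ in $\mathcal T'$. By induction, each facet $G$ of $F$ in $\mathcal T$ lies in $\mathcal T'$. In either family $G$ lies in exactly two facets of $B$. So every neighbor of $F$ in $\mathcal T$ lies in $\mathcal T'$. The facets of a pointed cone are connected through neighbors [21]. Hence all facets of $B$ lie in $\mathcal T'$, and so do their faces. **Q.E.D.**

Below, $x^0$, $x$ and $x'$ denote the central paths of $(A^0,c^0)$, $(A,c)$ and $(A',c')$. Each is evaluated only at right-hand sides that are strictly feasible for its own matrix.

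**Theorem 4.2** *Let $(A^0,c^0)$ satisfy the standing assumptions. There are a neighborhood $U$ of $(A^0,c^0)$ and constants $C,\epsilon_0>0$ with the following properties.*

*(i) If $(A,c),(A',c')\in U$ both have the type of $(A^0,c^0)$, then for all $b$, $b'$ and $\mu\ge0$,*

$$\|x'(b',\mu)-x(b,\mu)\|\le C\Big(\|b'-b\|+(\|b\|+\mu)\,\|\hat A'-\hat A\|\Big).$$

*(ii) If $(A',c')\in U$ has a different type, then there are $b'$ and $\mu>0$ with $\|x'(b',\mu)\|+\mu\le1$ such that*

$$\|x'(b',\mu)-x^0(b,\mu)\|\ge\epsilon_0\qquad\text{for all } b.$$

**Proof.** Let $\mathcal T$ be the type of $(A^0,c^0)$. Choose a ball $U$ on which $A$ has rank $m$, the entries of $\hat A^Tv^0$ lie between positive constants for a fixed $v^0$, and the flag bases of $\hat A^0$ keep uniformly bounded inverses.

(i) The flag bases depend only on the type. So Theorem 4.1 holds with a single constant $C_1$ for all data of type $\mathcal T$ in $U$. Since $x(tb,t\mu)=t\,x(b,\mu)$, it also gives $\|x(b,\mu)\|\le C_1(\|b\|+\mu)$.

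For each $F\in\mathcal T$ of rank $m$, fix $m$ indices of $F$ whose columns are independent in $\hat A^0$. Let $\ell_F(\hat A)$ be the vector of cofactors of these columns of $\hat A$, with the sign that makes $\ell_F(\hat A^0)$ expose $F$. It is polynomial in $\hat A$. Shrink $U$ so that $\hat a_j^T\ell_F(\hat A)$ stays above a positive constant for all $j\notin F$.

If $\hat A$ has type $\mathcal T$, then $F$ has rank $m$ for $\hat A$ too, so $\hat a_j^T\ell_F(\hat A)=0$ for all $j\in F$. Two things follow. First, the vectors $\ell_F(\hat A)$ generate the cone $\{v:\hat A^Tv\ge0\}$. Second, with $\eta=\|\hat A'-\hat A\|$ and a constant $C_2$,

$$\big|\hat A^T\ell_F(\hat A)-\hat A'^T\ell_F(\hat A')\big|\le C_2\,\eta\,\hat A'^T\ell_F(\hat A')\qquad\text{entrywise}. \tag{4.1}$$

Let $\mu>0$ and $(x(b,\mu),\mu)=1/s$. Write $s=\sum_Ft_F\hat A^T\ell_F(\hat A)$ with $t_F\ge0$, and put $s'=\sum_Ft_F\hat A'^T\ell_F(\hat A')$. Then $s'$ is central for $\hat A'$, and (4.1) gives

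$$|1/s_j'-1/s_j|\le C_2\,\eta/s_j.$$

So $1/s'=(x'(b'',\mu''),\mu'')$ for some $b''$ and $\mu''$, and

$$\|x'(b'',\mu'')-x(b,\mu)\|+\|b''-b\|+|\mu''-\mu|=O\big(\eta(\|b\|+\mu)\big),$$

with a constant that depends only on $U$. Now use Theorem 4.1 for $(A',c')$ to move from $(b'',\mu'')$ to $(b',\mu)$. The case $\mu=0$ follows by taking limits.

(ii) We first show that every point $z$ in the closure of $\mathcal S(\hat A^0)$ has its support in $\mathcal T$. Let $z^k\to z$ with $z^k\in\mathcal S(\hat A^0)$, and let $w\ge0$ satisfy $\hat A^0w=\hat A^0z$. Since $1/z^k\in\operatorname{row}(\hat A^0)$,

$$\sum_jw_j/z_j^k=\sum_jz_j/z_j^k,$$

and the right side is bounded. Hence $w_j=0$ whenever $z_j=0$. So $z$ has maximal support in its feasible region, which proves the claim.

By Lemma 4.1, the type of $(A',c')$ has a member $J\notin\mathcal T$. Let $z$ be the central optimal solution for $(\hat A',0)$ with right-hand side $\hat A'e_J$. It has support $J$, and $1/z_J=\hat A_J'^Tv$ for some $v$. Therefore

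$$\sum_{j\in J}1/z_j=v^T\hat A'e_J=v^T\hat A'z=|J|,$$

so $z_j\ge1/(n+1)$ on $J$. Multiplying $\hat A'z=\hat A'e_J$ by $(v^0)^T$ gives $\|z\|_1\le R$ for a constant $R$. If $\ell$ exposes $J$ for $\hat A'$, then $1/(\hat A'^T(v+t\ell))\to z$ as $t\to\infty$. So $z$ lies in the closure of $\mathcal S(\hat A')$.

Consider all $z\ge0$ with $\|z\|_1\le R$ whose nonzero entries are at least $1/(n+1)$ and whose support is not in $\mathcal T$. They form a compact set that does not depend on $(A',c')$ and misses the closure of $\mathcal S(\hat A^0)$. Let $2\epsilon_1>0$ be the distance between the two sets. Then $\mathcal S(\hat A')$ contains a point of $1$-norm at most $2R$ at distance at least $\epsilon_1$ from $\mathcal S(\hat A^0)$. Both surfaces are cones, so scaling by $1/(2R)$ gives the result with $\epsilon_0=\epsilon_1/(2R)$. **Q.E.D.**

In (ii) we may take $b=A^0x'(b',\mu)$, which is within $\|A'-A^0\|$ of $b'$. Hence the estimate in (i) fails, for every constant $C$, along any sequence of data of different types that tends to $(A^0,c^0)$.

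Part (i) does not require the submatrices of $A$ to keep their ranks. In Example 3.3 the type is the same for all $\epsilon\in[0,\frac12]$, so (i) applies near $\epsilon=0$, where $\chi_A$ is unbounded.

## 5 Concluding remarks

We have determined the worst-case sensitivity of the central optimal solution to the right-hand side, up to factors depending on the dimensions. To this accuracy the center behaves like the worst lexicographic vertex rule. It can be much more sensitive than the optimal set, but only by an $m$-th power, a guarantee that the least norm and maximum entropy solutions lack. The same analysis shows that the type of $(A,c)$ decides which small changes of the data shift all central paths uniformly.

Our estimates concern the worst case over all right-hand sides, and they do not give the rate of change at a particular one. For $\mu>0$ we have proved only an upper bound on the Lipschitz constant. The best dimensional factors also remain open. For fixed even $m$, the exponent of $n$ in Theorem 3.1 lies between $(m-2)/4$ and $(m-1)/2$. For $n=2m$, the best constant in Theorem 3.2 lies between $2^m$ and $2^{O(m^2)}$.
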